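# On Full Load in Cellular Networks with Random Collisions: Tight Worst-Case Conditions for Energy Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Yuan, Lei and Sun proved that full load, when implementable, minimizes the sum transmission energy of a cellular network in which interference is replaced by its mean. We remove this approximation. As in their work, each cell uses one power level, the user association is fixed, and full load is assumed implementable. Cells occupy resource units independently at random, and interference, treated as noise, is averaged over only $L$ units. Thus $L=1$ gives exact collisions and $L=\infty$ gives the earlier model. We derive a sufficient condition for the global optimality of full load that always holds at $L=\infty$ and is also necessary in one-way chains. Consider the networks, of any size, whose full-load SINRs are at least $\gamma$, whose per-link interference-to-noise ratios are at most $\iota$, and whose power sensitivity to interference is at most $\kappa$. We determine exactly when full load is optimal in all of them. For $L=1$ and $\iota=\kappa$, the threshold lies between $\gamma$ and $\gamma+1/(1+\gamma)$. For fixed $\gamma$ and large $\iota,\kappa$, the least sufficient $L$ is asymptotic to $\log\kappa\cdot\log\log\iota/\log(1+\gamma)$.

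## I. Introduction

A base station can meet a given demand with many resource units at low power or with few units at high power. The choice determines both its own energy and the interference in other cells. The load-coupling model [2] describes this interaction by scaling the interference from each cell by its load, that is, the fraction of units it occupies.

For this model, Ho, Yuan, Lei and Sun [1, Theorem 1] showed that full load minimizes the sum energy whenever some power vector implements it. The result was extended to power limits by You, Lei and Yuan [3], and to user-specific powers by Yang *et al.* [4]. The optimal power is the fixed point of a positive concave mapping [5], and the iteration of such a mapping converges geometrically [6].

The optimality results in [1], [3], [4] all evaluate the rate at the *mean* interference. This is exact at full load. At partial load, however, a user sometimes escapes collision, and by convexity the model underestimates its rate. The approximation therefore penalizes precisely the competitors of full load.

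The benefit of avoiding collisions is known in other settings. Randomized hopping is analyzed in [7], and full spreading is compared with frequency division for the sum rate of symmetric networks in [8], [9]. To our knowledge, no previous result establishes the energy optimality of full load under random collisions for asymmetric networks with several users per cell.

Three questions arise. When does full load remain optimal if collisions are accounted for? Can this happen without any interference averaging? If averaging is needed, how much is enough?

We answer them for networks with one power level per cell, independent resource selection and implementable full load.

- We give a sufficient condition for optimality at any averaging depth $L$, and bound the loss when it fails (Section IV-C, Theorem 1). The case $L=\infty$ is [1, Theorem 1]. The condition is exact for one-way chains, and in the worst case over each class of networks specified by $\gamma,\iota,\kappa$ (Corollary 1).
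- We give an explicit condition under which no averaging is needed. For $\iota=\kappa$ it is within $1/(1+\gamma)$ of the best worst-case threshold (Section V-A, Theorem 2).
- We show that a finite depth suffices in *every* such network, and find the asymptotic worst-case depth with its leading constant (Section V-B, Theorem 3).
- Against operating points whose loads obey a lower bound, we give conditions under which full load minimizes the energy of each cell separately (Section V-C, Theorem 4).

Sections II and III set up the model and the problem. Section IV proves the general condition, and Section V makes it explicit. Section VI evaluates the bounds, and Section VII concludes.

*Notations:* Vectors are bold, and inequalities between them hold elementwise. Logarithms are natural, $t^+=\max\{t,0\}$, and $\mathbb E[X;A]$ is the expectation of $X$ times the indicator of $A$. For $\gamma,\iota>0$ and $0<x\le1$, we abbreviate
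$$R=\log(1+\gamma),\quad \beta=\frac{\gamma}{1+\gamma},\quad \theta=\frac{\iota}{1+\iota},\quad \tau=\frac{1-x}{x}.$$

## II. System Model

### A. Preliminaries

There are $n$ cells. Cell $i$ serves a finite nonempty set $\mathcal J_i$ of users, and these sets are disjoint. It has load $x_i\in(0,1]$ and transmits with power $p_i>0$ on each occupied unit. User $j$ has normalized demand $d_j>0$, and the noise power is $\sigma^2>0$.

The gain from cell $k$ to user $j$ is $g_{kj}\ge0$, and it is positive if $j\in\mathcal J_k$. We call $(k,j)$ an *interfering link* if $j\notin\mathcal J_k$ and $g_{kj}>0$. In expressions for a given user $j$, sums over $k$ run over its interfering links.

### B. Load Coupling with Random Collisions

Cell $k$ occupies each unit with probability $x_k$, independently across units and cells. A receiver experiences the interference power averaged over $L$ units, and treats it as noise. We call $L$ the *depth*. See [10, Ch. 4] for background on interference averaging.

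Let $Z(x)=N/L$, where $N$ is binomial with parameters $L$ and $x$. For $L=\infty$, let $Z(x)=x$. The rate per unit of user $j\in\mathcal J_i$ is
$$\rho_j(\mathbf x,\mathbf p)=\mathbb E\log\Big(1+\frac{p_ig_{ij}}{\sigma^2+\sum_kp_kg_{kj}Z_{kj}}\Big),\tag{1}$$
where the $Z_{kj}$ are independent across $k$ and distributed as $Z(x_k)$.

## III. Energy Minimization Problem

At depth $L$, the problem is
$$P_L:\quad\min_{\mathbf p>\mathbf 0,\ \mathbf 0<\mathbf x\le\mathbf 1}\ \mathbf x^T\mathbf p\quad\text{s.t.}\quad\sum_{j\in\mathcal J_i}\frac{d_j}{\rho_j(\mathbf x,\mathbf p)}\le x_i\ \text{ for all }i.\tag{2}$$
Problem $P_\infty$ is Problem $P0$ of [1] with the rate variables eliminated.

The feasible set can only shrink as $L$ increases. Indeed, for $L<L'$, the mean of $L'$ independent, identically distributed variables is the conditional expectation of the mean of the first $L$, given the total. Since the logarithm in (1) is convex in the interference, Jensen's inequality shows that $\rho_j$ is nonincreasing in $L$, up to and including $L=\infty$.

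Throughout, we assume that full load is *implementable*. This means that some $\mathbf p^\star>\mathbf 0$ satisfies
$$\sum_{j\in\mathcal J_i}\frac{d_j}{\log(1+s_j)}=1,\qquad s_j=\frac{p_i^\star g_{ij}}{I_j},\qquad I_j=\sigma^2+\sum_kp_k^\star g_{kj}\tag{3}$$
for all $i$. This vector is unique and can be computed iteratively [1, Theorem 2]. Here $s_j$ is the signal-to-interference-and-noise ratio (SINR) at full load. The interference-to-noise ratio of an interfering link is $\iota_{kj}=p_k^\star g_{kj}/\sigma^2$.

The point $(\mathbf 1,\mathbf p^\star)$ is feasible at every depth. We say that *full load is optimal at depth $L$* if this point solves $P_L$. Optimality at one depth implies optimality at every greater depth.

## IV. Optimality of Full Load

### A. Cost of Interference

For a vector $\mathbf a\ge\mathbf 0$ indexed by users, define
$$T_{\mathbf a}(\mathbf z)_i=\max_{j\in\mathcal J_i}\frac{s_j}{g_{ij}}\Big(a_j+\sum_kg_{kj}z_k\Big),\qquad\mathbf z\in\mathbb R^n.\tag{4}$$
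The next lemma is a standard monotone-iteration argument of the kind used by Yates [11].

**Lemma 1.** *The map $T_{\mathbf a}$ has a unique fixed point $\mathbf z(\mathbf a)\ge\mathbf 0$, to which its iterates converge. If $\mathbf y\le T_{\mathbf a}(\mathbf y)$, then $\mathbf y\le\mathbf z(\mathbf a)$, and likewise with both inequalities reversed. The function $\Phi(\mathbf a)=\mathbf 1^T\mathbf z(\mathbf a)$ is nondecreasing, positively homogeneous and subadditive.*

*Proof:* By (3), $T_{\mathbf a}$ is a contraction in the norm $\max_i|z_i|/p_i^\star$, with modulus at most $\max_j(1-\sigma^2/I_j)<1$. It is also monotone, so iterating from $\mathbf y$ gives both comparisons. Taking $\mathbf y=\mathbf 0$ gives nonnegativity. Finally, (4) is monotone, positively homogeneous and subadditive jointly in $(\mathbf a,\mathbf z)$, and the comparisons transfer these properties to $\mathbf z(\mathbf a)$. ∎

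Thus $\Phi(\mathbf a)$ is the least extra sum power that restores all SINRs $s_j$ when user $j$ receives extra interference $a_j$. The *sensitivity* to cell $k$ is
$$\kappa_k=\Phi(\mathbf a),\quad\text{where }a_j=g_{kj}\text{ for }j\notin\mathcal J_k\text{ and }a_j=0\text{ otherwise}.$$

If all $\iota_{kj}\le\iota$, then $\mathbf y=(\iota/p_k^\star)\mathbf p^\star$ satisfies $T_{\mathbf a}(\mathbf y)\le\mathbf y$. Hence $\kappa_k\le\iota\,\mathbf 1^T\mathbf p^\star/p_k^\star$.

### B. Equivalent Power of Random Interference

Suppose a user with SINR $\gamma$ is moved from full load to load $x$ under fixed interference. To preserve its rate, power and energy must be multiplied by
$$u_\gamma(x)=\frac{(1+\gamma)^{1/x}-1}{\gamma}\quad\text{and}\quad m_\gamma(x)=x\,u_\gamma(x),\tag{5}$$
respectively.

**Lemma 2.** *The factor $u_\gamma(x)$ is at least one and nondecreasing in $\gamma$. The function $m_\gamma$ decreases strictly on $(0,1]$ from $\infty$ to $1$, and*
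$$\max\{e^{R\tau/2},\,xe^{R\tau}\}\le m_\gamma(x)\le e^{R\tau}.\tag{6}$$

*Proof:* The factor $u_\gamma(x)$ is a chord slope of the convex function $t\mapsto(1+t)^{1/x}$, which gives the first claim. Next,
$$m_\gamma(x)=\int_0^1e^{R\tau t}e^{Rt}\,dt\Big/\int_0^1e^{Rt}\,dt.$$
This is the average of $e^{R\tau t}$ under a density on $[0,1]$ with mean at least $1/2$. Monotonicity and the upper bound follow, and Jensen's inequality gives $m_\gamma(x)\ge e^{R\tau/2}$. The remaining bound follows from $e^{R/x}-1\ge e^{R\tau}(e^R-1)$. ∎

For a bounded random variable $U\ge0$ and $s,\iota>0$, define the *equivalent power* $\eta=\eta(U;s,\iota)$ by
$$\mathbb E\log\Big(1+\frac{s(1+\iota\eta)}{1+\iota U}\Big)=\log(1+s).\tag{7}$$
The left side increases strictly and without bound in $\eta$, and is at most $\log(1+s)$ at $\eta=0$. Hence there is a unique solution $\eta\ge0$.

Although $\eta$ is defined for a single interferer, it gives a valid bound in the presence of others. The proof uses Pratt's method for comparing certainty equivalents [12].

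**Lemma 3.** *Let $\eta=\eta(U;s,\iota)$. If $b>0$, $Y\ge b/\iota$ and $S\ge sb(1/\iota+\eta)$, then*
$$\mathbb E\log\Big(1+\frac S{Y+bU}\Big)\le\log\Big(1+\frac S{Y+b\eta}\Big).\tag{8}$$
*Moreover, $\eta$ is nondecreasing in $s$ and nonincreasing in $\iota$.*

*Proof:* Let $F(t)=\log\frac{t+\omega}{t+\alpha}$, with $\alpha=Y/b$ and $\omega=(Y+S)/b$. Define $F_0$ in the same way, with $\alpha_0=1/\iota$ and $\omega_0=\alpha_0+s(\alpha_0+\eta)$. Equation (7) reads $\mathbb EF_0(U)=F_0(\eta)$.

Both functions have negative derivatives. Since $\alpha\ge\alpha_0$ and $\omega\ge\omega_0$, the ratio
$$\frac{F'(t)}{F_0'(t)}=\frac{\omega-\alpha}{\omega_0-\alpha_0}\cdot\frac{t+\alpha_0}{t+\alpha}\cdot\frac{t+\omega_0}{t+\omega}$$
is nondecreasing on $t\ge0$. Let $\lambda$ be its value at $\eta$. Then $F-\lambda F_0$ is nondecreasing before $\eta$ and nonincreasing after it. Thus $F(U)-F(\eta)\le\lambda(F_0(U)-F_0(\eta))$, and taking expectations proves (8).

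For $s'\ge s$ and $\iota'\le\iota$, apply (8) with $Y=1$, $b=\iota'$ and $S=s'(1+\iota'\eta)$. Comparison with (7) gives $\eta(U;s',\iota')\ge\eta$. ∎

Write $\eta_L(x;\gamma,s,\iota)=\eta(u_\gamma(x)Z(x);s,\iota)$, and define
$$K_L(\gamma,s,\iota)=\sup_{0<x<1}\frac{(1-\eta_L(x;\gamma,s,\iota))^+}{m_\gamma(x)-1}.\tag{9}$$
This is the largest reduction in equivalent power that a cell can obtain per unit of extra energy. At $L=\infty$ we have $\eta_\infty=m_\gamma(x)\ge1$, so $K_\infty=0$.

For finite $L$, the supremum is finite. To see this, apply Jensen's inequality in (7) with $U=u_\gamma(x)Z(x)$:
$$\frac1{1+\iota\eta_L}\le\mathbb E\frac1{1+\iota U}\le\frac1{1+\iota}+L(1-x).$$
Hence $(1-\eta_L)^+=O(1-x)$, whereas $m_\gamma(x)-1\ge R(1-x)/2$.

### C. Main Result: Full Load under Random Collisions

Fix numbers $0<\gamma_k\le\min_{j\in\mathcal J_k}s_j$. Given a feasible point $(\mathbf x,\mathbf p)$ of $P_L$, put
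$$u_k=u_{\gamma_k}(x_k),\qquad c_k=\min\{p_k/u_k,\ p_k^\star\},\qquad\eta_{kj}=\eta_L(x_k;\gamma_k,s_j,\iota_{kj}).$$
The next lemma turns the constraints of $P_L$ into inequalities that are linear in $\mathbf c$. Truncating $c_k$ at $p_k^\star$ lets us use the full-load ratios $\iota_{kj}$, however large the competing powers are.

**Lemma 4.** *Every cell $i$ has a user $j\in\mathcal J_i$ such that*
$$c_i\ge\frac{s_j}{g_{ij}}\Big(\sigma^2+\sum_kg_{kj}c_k\min\{\eta_{kj},1\}\Big).\tag{10}$$

*Proof:* If $c_i=p_i^\star$, then (10) holds for every $j\in\mathcal J_i$, by (3) and $\mathbf c\le\mathbf p^\star$. So assume $p_i=c_iu_i$. Comparing (2) with (3) yields a user $j\in\mathcal J_i$ with $x_i\rho_j\ge\log(1+s_j)$.

Put $b_k=g_{kj}c_k$ and $v=\sigma^2+\sum_kb_k\eta_{kj}$. It suffices to show that $g_{ij}c_i\ge s_jv$. Suppose otherwise, and let $S=s_jvu_i$, so that $p_ig_{ij}<S$. We claim that
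$$\rho_j<\mathbb E\log\Big(1+\frac S{\sigma^2+\sum_kb_ku_kZ_{kj}}\Big)\le\log\Big(1+\frac Sv\Big).\tag{11}$$

The first inequality uses $p_k\ge c_ku_k$. For the second, replace the variables $u_kZ_{kj}$ by the constants $\eta_{kj}$ one at a time. At step $k$, condition on the other remaining variables, and let $Y$ be the rest of the denominator. Since $c_k\le p_k^\star$ and $u_i\ge1$,
$$Y\ge\sigma^2\ge b_k/\iota_{kj},\qquad S\ge s_jv\ge s_jb_k(1/\iota_{kj}+\eta_{kj}).$$
By independence and Lemma 3, the replacement does not decrease the expectation. This proves (11).

Since $\gamma_i\le s_j$, Lemma 2 now gives
$$\rho_j<\log(1+s_ju_i)\le\log(1+s_ju_{s_j}(x_i))=\frac{\log(1+s_j)}{x_i}.$$
This contradicts the choice of $j$. ∎

For each cell $k$, define $\mathbf a^k$ by $a_j^k=g_{kj}K_L(\gamma_k,s_j,\iota_{kj})$ on its interfering links, and $a_j^k=0$ elsewhere. Set
$$\Xi_k=\Phi(\mathbf a^k),\qquad\Xi=\max_k\Xi_k.$$
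Given $\mathbf p^\star$, these numbers require one scalar maximization per link and one fixed-point computation per cell.

A *one-way chain* is a network with $\mathcal J_k=\{k\}$ whose interfering links are $(k,k+1)$ for $1\le k<n$.

**Theorem 1.** *Suppose full load is implementable, and let $1\le L\le\infty$.*

1. *Every feasible point of $P_L$ satisfies $\mathbf x^T\mathbf p\ge\mathbf 1^T\mathbf p^\star/\max\{1,\Xi\}$. In particular, full load is optimal if $\Xi\le1$. It is the unique optimum if $\Xi<1$.*
2. *In a one-way chain, with $\gamma_k=s_k$, full load is optimal if and only if $\Xi\le1$.*

*Proof:* For a feasible point, let $\mathbf y=\mathbf p^\star-\mathbf c$ and $\delta_k=x_kp_k-c_k$. Then
$$\delta_k\ge(m_{\gamma_k}(x_k)-1)c_k\ge0.\tag{12}$$
By (9), it follows that $c_k(1-\eta_{kj})^+\le K_L(\gamma_k,s_j,\iota_{kj})\delta_k$. This also holds when $x_k=1$, because then $\eta_{kj}=1$.

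Subtracting (10) from $p_i^\star=s_jI_j/g_{ij}$ gives
$$y_i\le\frac{s_j}{g_{ij}}\sum_kg_{kj}\big(y_k+c_k(1-\eta_{kj})^+\big).$$
Hence $\mathbf y\le T_{\mathbf a}(\mathbf y)$ for $\mathbf a=\sum_k\delta_k\mathbf a^k$. Lemma 1 yields $\mathbf 1^T\mathbf y\le\sum_k\Xi_k\delta_k$. Therefore
$$\mathbf 1^T\mathbf p^\star\le\sum_k(c_k+\Xi_k\delta_k),\qquad\text{while}\qquad\mathbf x^T\mathbf p=\sum_k(c_k+\delta_k).$$
This proves the bound.

If $\Xi<1$ and the point is optimal, all $\delta_k$ vanish. Then (12) forces $\mathbf x=\mathbf 1$, so $\mathbf p=\mathbf c\le\mathbf p^\star$. Equality of the sums gives $\mathbf p=\mathbf p^\star$.

For a chain, $\Xi_n=0$ and $\Xi_k=\kappa_kK_L(s_k,s_{k+1},\iota_{k,k+1})$ for $k<n$. If $\Xi_k>1$, some $x\in(0,1)$ satisfies
$$\kappa_k(1-\eta)>m_{s_k}(x)-1,\qquad\text{where }\eta=\eta_L(x;s_k,s_{k+1},\iota_{k,k+1}).$$
Leave the cells before $k$ unchanged. Give cell $k$ load $x$ and power $u_{s_k}(x)p_k^\star$. Keep the later cells at full load, with powers
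$$p_{k+1}=\frac{s_{k+1}(\sigma^2+g_{k,k+1}p_k^\star\eta)}{g_{k+1,k+1}},\qquad p_{l+1}=\frac{s_{l+1}(\sigma^2+g_{l,l+1}p_l)}{g_{l+1,l+1}}\quad(k<l<n).$$
All demands are met, by (5) and (7). For $l>k$, linearity gives $p_l^\star-p_l=p_k^\star(1-\eta)z_l$, where $\mathbf z$ is the fixed point defining $\kappa_k$. Also, $z_l=0$ for $l\le k$. The sum energy therefore changes by $p_k^\star[m_{s_k}(x)-1-\kappa_k(1-\eta)]<0$. ∎

Since $K_\infty=0$, Theorem 1 contains [1, Theorem 1].

For $\gamma,\iota,\kappa>0$, let $\mathcal C(\gamma,\iota,\kappa)$ be the class of networks with implementable full load in which all $s_j\ge\gamma$, all $\iota_{kj}\le\iota$ and all $\kappa_k\le\kappa$. The numbers of cells and users are unrestricted.

**Corollary 1.** *Full load is optimal at depth $L$ in every network of $\mathcal C(\gamma,\iota,\kappa)$ if and only if $\kappa K_L(\gamma,\gamma,\iota)\le1$.*

*Proof:* Take $\gamma_k=\gamma$. Lemmas 1 and 3 give $\Xi\le\kappa K_L(\gamma,\gamma,\iota)$, which proves sufficiency. For necessity, take the two-cell chain with
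$$\sigma^2=1,\quad d_1=d_2=R,\quad g_{11}=\gamma,\quad g_{12}=\iota,\quad g_{22}=\gamma\iota/\kappa.\tag{13}$$
It has $s_1=s_2=\gamma$, $p_1^\star=1$, $\iota_{12}=\iota$, $\kappa_1=\kappa$ and $\kappa_2=0$. Apply part 2 of Theorem 1. ∎

*Remark 1.* Some condition is unavoidable at every finite depth. In (13), let $\iota=\kappa\to\infty$, and use the construction above with $x=1/2$. The event $Z=0$ in (7) gives $2^{-L}\log(1+\gamma(1+\iota\eta))\le R$. The energy $m_\gamma(1/2)+1+\iota\eta$ thus stays bounded, while full load uses $2+\iota$.

## V. Explicit Optimality Conditions

### A. Optimality without Averaging

**Theorem 2.** *Suppose full load is implementable and every interfering link $(k,j)$ satisfies*
$$\iota_{kj}\le\min_{l\in\mathcal J_k}s_l\qquad\text{and}\qquad\kappa_k\le s_j.\tag{14}$$
*Then full load is optimal at every depth. In particular, it is optimal at $L=1$ throughout $\mathcal C(\gamma,t,t)$ if $t\le\gamma$. If $t\ge\gamma+1/(1+\gamma)$, it fails to be optimal at $L=1$ in some network of that class.*

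*Proof:* We first show that $K_L(\gamma,s,\iota)\le1/s$ for $\iota\le\gamma$. By Lemma 3 we may take $\iota=\gamma$. Let $U=u_\gamma(x)Z(x)$, with mean $m=m_\gamma(x)$ and equivalent power $\eta$. Since $Z(x)\in[0,1]$, concavity gives
$$\mathbb E\log(1+\gamma U)\ge x\log(1+\gamma u_\gamma(x))=R.$$
By (7) and Jensen's inequality,
$$\begin{aligned}\log(1+s)&=\mathbb E\log\big(1+\gamma U+s(1+\gamma\eta)\big)-\mathbb E\log(1+\gamma U)\\&\le\log\frac{1+\gamma m+s(1+\gamma\eta)}{1+\gamma}.\end{aligned}$$
This rearranges to $s(1-\eta)\le m-1$, as required. With $\gamma_k=\min_{l\in\mathcal J_k}s_l$, condition (14) now gives $\Xi\le1$, and Theorem 1 applies.

For the last claim, it suffices to treat $\iota=\kappa=t=\gamma+1-\beta$. At $L=1$ and $s=\gamma$, equation (7) is
$$(1-x)\log\big(1+\gamma(1+t\eta)\big)+x\log\Big(1+\frac{\gamma(1+t\eta)}{1+tu_\gamma(x)}\Big)=R.$$
Put $\Delta=\log(1+\beta t)$, and note that $u_\gamma'(1)=-R/\beta$. At $(x,\eta)=(1,1)$, the left side has partial derivatives $\theta R-\Delta$ in $x$ and $\beta\theta$ in $\eta$. The implicit function theorem gives $\eta'(1)=(\Delta/\theta-R)/\beta$. Also, $m_\gamma'(1)=-(R-\beta)/\beta<0$. Letting $x\to1$ in (9), we obtain
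$$tK_1(\gamma,\gamma,t)\ge\frac{t(\Delta/\theta-R)}{R-\beta}=\frac{R-(1+t)(R-\Delta)}{R-\beta}.$$
Since $\gamma-\beta t=\beta^2$,
$$(1+t)(R-\Delta)=(1+t)\log\Big(1+\frac{\beta^2}{1+\beta t}\Big)<\beta\,\frac{\beta+\beta t}{1+\beta t}<\beta.$$
Thus $tK_1(\gamma,\gamma,t)>1$, and Corollary 1 completes the proof. ∎

The first inequality in (14) resembles the condition of Geng *et al.* [13] for treating interference as noise. Their result concerns capacity up to a constant gap, whereas Theorem 2 concerns the exact solution of (2).

### B. Main Result: The Required Averaging Depth

Interference-limited networks may violate (14) by orders of magnitude. We next show that the depth needed to compensate grows very slowly. Define
$$B=\log\Big[2\Big(1+\frac2R\Big)\Big(2+\frac{\log(1+\iota)}\beta\Big)\Big].\tag{15}$$

**Lemma 5.** *If $L\ge16/R$ and $(L-1)x\ge B$, then $\eta_L(x;\gamma,\gamma,\iota)\ge1$.*

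The proof is in the Appendix.

Let $L^\star$ be the least depth at which full load is optimal throughout $\mathcal C(\gamma,\iota,\kappa)$. Let $x_\kappa$ solve $m_\gamma(x_\kappa)=1+\kappa$. By (6), $1/x_\kappa\le1+2\log(1+\kappa)/R$.

**Theorem 3.** *For all $\gamma,\iota,\kappa>0$,*
$$L^\star\le\Big\lceil\max\Big\{\frac{16}R,\ 1+\frac B{x_\kappa}\Big\}\Big\rceil.\tag{16}$$
*If $\iota>2$, then also*
$$L^\star>\frac{\log(1+\kappa/2)}R\,\log\frac{\log(1+\gamma\iota/2)}R.\tag{17}$$
*Consequently, for fixed $\gamma$ and $\min\{\iota,\kappa\}\to\infty$,*
$$L^\star=(1+o(1))\,\frac{\log\kappa\cdot\log\log\iota}{\log(1+\gamma)}.$$

*Proof:* Write $\eta(x)=\eta_L(x;\gamma,\gamma,\iota)$. Let $L$ equal the right side of (16). For $x\ge x_\kappa$, Lemma 5 gives $\eta(x)\ge1$. For $x<x_\kappa$, we have $(1-\eta(x))^+\le1$ and $m_\gamma(x)-1>\kappa$. Hence $\kappa K_L(\gamma,\gamma,\iota)\le1$, and Corollary 1 proves (16).

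Now let $L$ be at most the right side of (17). Choose $x$ so that $\tau=\log(1+\kappa/2)/R$. By (6), $m_\gamma(x)-1\le\kappa/2$. The probability of no collision is
$$q=(1+1/\tau)^{-L}\ge e^{-L/\tau}\ge\frac R{\log(1+\gamma\iota/2)}.$$
Keeping only this event in (7) gives $q\log(1+\gamma(1+\iota\eta(x)))\le R$. Hence $1+\iota\eta(x)\le\iota/2$, so $\eta(x)<1/2$. It follows that $\kappa(1-\eta(x))>m_\gamma(x)-1$, and Corollary 1 proves (17).

Finally, at $x=x_\kappa$, (6) gives
$$\log(1+\kappa)\le R\tau\le\log(1+\kappa)+\log(1+\tau),$$
so $1/x_\kappa=(1+o(1))\log\kappa/R$. Both $B$ and the last factor of (17) equal $\log\log\iota+O(1)$. The two bounds therefore agree asymptotically. ∎

Every network with implementable full load belongs to some class $\mathcal C(\gamma,\iota,\kappa)$. Under the hypothesis of [1, Theorem 1] alone, its conclusion therefore already holds at the finite depth (16).

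### C. Energy of Individual Cells

**Theorem 4.** *Suppose full load is implementable, with all $s_j\ge\gamma$ and all $\iota_{kj}\le\iota$. Let $(\mathbf x,\mathbf p)$ be feasible for $P_L$, and assume one of the following:*

1. *$L\ge16/R$ and $(L-1)x_k\ge B$ for all $k$;*
2. *$\iota\le\gamma/2$ and $x_k\ge1/2$ for all $k$.*

*Then $x_kp_k\ge m_\gamma(x_k)p_k^\star\ge p_k^\star$ for every $k$. At $L=1$, the bound $\gamma/2$ in case 2 cannot be increased.*

*Proof:* Take $\gamma_k=\gamma$. If all $\eta_{kj}\ge1$, Lemma 4 gives $\mathbf p^\star-\mathbf c\le T_{\mathbf 0}(\mathbf p^\star-\mathbf c)$. Lemma 1 then forces $\mathbf c=\mathbf p^\star$, which implies the conclusion. In case 1, $\eta_{kj}\ge1$ follows from Lemmas 3 and 5.

In case 2, the point is feasible for $P_1$, so we may take $L=1$. Define
$$F(t)=\log\Big(1+\frac{\gamma(1+\iota)}{1+\iota t}\Big),\qquad H(t)=F(0)-F(t),\qquad\psi(t)=RH(t)-H(1)\log(1+\gamma t).$$
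By (7), $\eta_1(x;\gamma,\gamma,\iota)\ge1$ if and only if $xH(u_\gamma(x))\ge H(1)$, that is, $\psi(u_\gamma(x))\ge0$. For $x\in[1/2,1]$, the argument $u_\gamma(x)$ ranges over $[1,2+\gamma]$.

We have $\psi(0)=\psi(1)=0$ and $\psi(2+\gamma)=R\,[2R-F(0)-F(2+\gamma)]$. Direct calculation gives
$$e^{F(0)+F(2+\gamma)}-e^{2R}=\frac{(1+\gamma)\gamma\iota(2\iota-\gamma)}{1+2\iota+\gamma\iota}.$$
Thus $\psi(2+\gamma)$ has the sign of $\gamma-2\iota$.

By Lemma 3, it suffices to treat $\iota=\gamma/2$. Over a positive common denominator, the numerator of $\psi'$ is a quadratic with negative leading coefficient. By Rolle's theorem, it has one root in $(0,1)$ and one in $(1,2+\gamma)$. So $\psi$ first increases and then decreases on $[1,2+\gamma]$, and is nonnegative there.

If $\iota>\gamma/2$, then $\eta_1(1/2;\gamma,\gamma,\iota)<1$. In the chain (13), the construction in Theorem 1 with $x=1/2$ then lowers the energy of cell 2. ∎

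*Remark 2.* Power limits $\mathbf p\le\bar{\mathbf p}$ force
$$x_i\ge\underline x_i:=\sum_{j\in\mathcal J_i}\frac{d_j}{\log(1+\bar p_ig_{ij}/\sigma^2)}.$$
For $L\ge\max\{16/R,\,1+B/\min_i\underline x_i\}$, case 1 therefore covers every feasible point. If $\mathbf p^\star\le\bar{\mathbf p}$, full load minimizes every nondecreasing function of the cell energies. Otherwise, no point is feasible. For implementable full load and a fixed association, this extends [3, Theorem 1] to finite depth.

## VI. Numerical Evaluation

Table I evaluates (16) and (17) directly, without simulation. The upper bounds hold for any number of cells and users. For example, take full-load SINRs of at least 0 dB, interfering links at most 30 dB above the noise, and sensitivities of at most 10. Averaging over 31 units then makes full load exactly optimal.

**Table I.** Bounds on the worst-case depth.

| $\gamma$ | $\iota$ | $\kappa$ | $L^\star$ at least | $L^\star$ at most |
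|---|---|---|---|---|
| 1 | $10^3$ | $10$ | 6 | 31 |
| 1 | $10^6$ | $10^3$ | 27 | 76 |
| 3 | $10^3$ | $10$ | 3 | 15 |
| 3 | $10^6$ | $10^3$ | 11 | 35 |

## VII. Conclusion

The energy optimality of an implementable full load does not require the mean-interference approximation. Under independent random collisions, it holds without averaging when (14) is met, and in general after a finite amount of averaging whose worst-case growth we have determined. For an individual network other than a one-way chain, our condition is proved only to be sufficient. User-specific powers, fading and coordinated scheduling lie outside the model and remain to be studied.

## Appendix

*Proof of Lemma 5:* The cases $x=1$ and $L=\infty$ are immediate, so assume $x<1$ and $L<\infty$. Put
$$N=LZ(x),\quad W=\frac N{Lx},\quad q=(1-x)^L,\quad m=m_\gamma(x),\quad V=1-\theta+\theta mW.$$
By (7), it suffices to show that $\mathbb ED\le0$, where
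$$D=\log(1+\gamma/V)-R=\log\big(1+\beta(1/V-1)\big).$$

On $\{N=0\}$,
$$\frac D{\beta\theta}=\Big(1+\frac1\iota\Big)\frac{\log(1+\beta\iota)}\beta\le1+\frac{\log(1+\iota)}\beta.$$
On $\{N\ge1\}$, convexity gives $1/V\le1-\theta+\theta/(mW)$, so $D/(\beta\theta)\le1/(mW)-1$. Hence
$$\frac{\mathbb ED}{\beta\theta}\le q\Big(2+\frac{\log(1+\iota)}\beta\Big)+\frac{\mathbb E[1/W;N\ge1]}m-1.\tag{18}$$

Let $N'$ be binomial with parameters $L+1$ and $x$. The identity
$$\frac{\Pr(N=t)}{t+1}=\frac{\Pr(N'=t+1)}{(L+1)x}$$
gives
$$\mathbb E\frac{(N-Lx)^2}{N+1}\le\frac{\mathbb E(N'-1-Lx)^2}{(L+1)x}=(1-x)\Big(1+\frac\tau{L+1}\Big)\le2(1-x).$$
The last step uses $\tau<1/x\le(L-1)/B$ and $B>1$.

Now use $1/W=2-W+(W-1)^2/W$, together with $\mathbb EW=1$ and $1/N\le2/(N+1)$ for $N\ge1$. We obtain
$$\mathbb E[1/W;N\ge1]\le1-2q+\frac2{Lx}\,\mathbb E\frac{(N-Lx)^2}{N+1}\le1+\frac{4\tau}L\le1+\frac{R\tau}4.$$
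By (6), $m\ge1+R\tau/2$. Since $\tau/(1+\tau)=1-x$,
$$\frac{\mathbb E[1/W;N\ge1]}m-1\le-\frac\tau{2(\tau+2/R)}\le-\frac{1-x}{2(1+2/R)}.$$

Finally, $q\le(1-x)e^{-(L-1)x}\le(1-x)e^{-B}$. By (15), the first term on the right of (18) is at most $(1-x)/(2(1+2/R))$. Thus $\mathbb ED\le0$. ∎
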